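# Chance-Constrained Set Multicover under Log-Concave Random Effects: Convexity and Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Fan and Krokhmal introduced the chance-constrained set multicover problem with independent coverage. They found the classical log-transformation unsuitable for multiple coverage and left positively correlated failures as an open direction. We study the model in which the coverage indicators are independent given one random effect per item, with a complementary log-log link. If the effects have a log-concave joint survival function, we prove that the log-transformation makes both individual and joint chance constraints convex, for all cover requirements and risk levels. This includes Clayton dependence and Gaussian effects with arbitrary covariance.

We then consider one joint constraint with risk at most $1/2$, no side constraints, and conditional coverage probabilities at most a fixed $p<1$. For every fixed $\eta>0$, a randomized algorithm satisfies the constraint exactly and has approximation ratio $\frac1p\ln\frac1{1-p}+\eta$. It uses feasibility and gradient oracles, which take polynomial time under independent coverage. Improving the constant $\frac1p\ln\frac1{1-p}$ is NP-hard, even under independence.

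## 1. Introduction

Let $[m]$ index items and $[n]$ index sets. Set $j$ has cost $c_j\ge0$, item $i$ has an integer requirement $k_i\ge1$, and the random bit $\tilde a_{ij}$ records whether set $j$ covers item $i$. The *chance-constrained set multicover problem* of Yao et al. (2024) is

$$
\textbf{[CC-SMCP]}\quad \min\Big\{c^Tx:\ \mathbb P\Big[\sum_j\tilde a_{ij}x_j\ge k_i\Big]\ge1-\epsilon_i\ \ \forall i\in[m],\ \ x\in B\Big\},
$$

where $\epsilon_i\in(0,1)$ and $B\subseteq\{0,1\}^n$ describes side constraints. We also study the joint version, which protects all items simultaneously:

$$
\textbf{[J-SMCP]}\quad \min\Big\{c^Tx:\ \mathbb P\Big[\sum_j\tilde a_{ij}x_j\ge k_i\ \ \forall i\in[m]\Big]\ge1-\epsilon,\ \ x\in\{0,1\}^n\Big\}.
$$

In emergency facility location, a single storm can degrade every route into a district, so failures are correlated. We describe such conditions by a random vector $U\in\mathbb R^m$. Given $U$, all the $\tilde a_{ij}$ are independent, with

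$$
p_{ij}(U):=\mathbb P[\tilde a_{ij}=1\mid U]=1-\exp(-e^{U_i}w_{ij}),\qquad 0\le w_{ij}<\infty. \tag{1}
$$

This is the frailty model of survival analysis, and we call the $w_{ij}$ *hazards*. Independent coverage with probabilities $p_{ij}<1$ is the case $U=0$, $w_{ij}=-\ln(1-p_{ij})$. We make the following assumption on $U$.

**Assumption (LC).** The survival function $\Psi(t):=\mathbb P[U_i\ge t_i\ \forall i]$ is log-concave on $\mathbb R^m$.

Every log-concave distribution, including a point mass, satisfies (LC).

### 1.1 Literature review on convexity in chance-constrained optimization

By the theory of Prékopa (1973), a chance constraint is convex if the random vector is log-concave and the constraint functions are jointly concave in the decision and the random vector. Random coefficients give bilinear constraint functions, and discrete coefficients have no density. Outside Prékopa's setting, one commonly uses conservative approximations (Nemirovski and Shapiro, 2006) or proves convexity only at sufficiently small risk (Henrion and Strugarek, 2008; Laguel et al., 2021).

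The closest concavity results come from matroid theory. Dughmi et al. (2011) showed that the expected rank of a random set is concave in the hazards. Using the theory of log-concave polynomials (Anari et al., 2018; Brändén and Huh, 2020), Kovačević (2026) proved that the probability that a fixed number of independent samples reaches a given rank is log-concave in the sampling distribution. Yu (2016) compared how heterogeneous and homogeneous $k$-out-of-$n$ systems respond to a common scaling of the hazards.

These results assume independence. Log-concavity is generally lost under mixtures, so dependence requires a further argument.

### 1.2 Literature review on chance-constrained set covering problems

For independent coverage and $k_i=1$, logarithms turn each individual constraint into a linear one (Haight et al., 2000; Fischetti and Monaci, 2012). The resulting covering program has a logarithmic approximation (see Chekuri and Quanrud, 2019). For general $k_i$, Yao et al. (2024) derived an exact formulation of exponential size by inclusion–exclusion, and asked whether structured positive dependence can be handled.

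Ahmed and Papageorgiou (2013) and Shen and Jiang (2023) treat dependence through ambiguity sets. Wu and Küçükyavuz (2019) give an exact method for partial covering that uses a probability oracle. Xie and Ahmed (2020) approximate covering problems when the risk level may be violated.

### 1.3 Contributions

1. We prove that the complementary log-log transform of the cover probability is jointly concave in the hazards and the logarithm of a common scale factor (Theorem 1).
2. Under (LC), we obtain exact reformulations of CC-SMCP and J-SMCP with convex constraints and no auxiliary variables (Theorem 2 and Corollary 1).
3. Let $\alpha(p):=\frac1p\ln\frac1{1-p}$. Under (LC), with $\epsilon\le1/2$ and all $p_{ij}(U)\le p$, we give a randomized oracle algorithm for J-SMCP with ratio $\alpha(p)+\eta$ and no risk violation (Theorem 3). It runs in polynomial time under independence, where ratio $\alpha(p)-\eta$ is NP-hard (Theorem 4).

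Section 2 develops the reformulation, and Section 3 describes two special cases. Section 4 treats approximability, and Section 5 concludes. Cited tools and proofs are in the appendices.

## 2. Deterministic Reformulations and Solution Approaches

### 2.1 Equivalent reformulation

For $z\in\mathbb R^n_+$, let $N(z)\subseteq[n]$ contain each $j$ independently with probability $1-e^{-z_j}$. Given a matroid on $[n]$ with rank function $\operatorname{rk}$, put

$$
P_k(z):=\mathbb P[\operatorname{rk}N(z)\ge k].
$$

Multicover is the case $\operatorname{rk}S=|S|$. Allowing a general matroid does not lengthen the proof of the next theorem.

**Theorem 1.** *For every matroid and every integer $k\ge1$, the function*

$$
\Lambda(u,z):=\ln\big(-\ln(1-P_k(e^uz))\big)\in[-\infty,\infty)
$$

*is concave on $\mathbb R\times\mathbb R^n_+$.*

**Remark 1 (Sharpness).** For single coverage, $\Lambda(u,z)=u+\ln\sum_jz_j$ is affine in $u$. Hence any transform of the probability that is concave in all these cases is a concave function of $\Lambda$.

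From now on, $\operatorname{rk}$ is cardinality. Write $w_i\circ x=(w_{ij}x_j)_{j\in[n]}$. For nonempty $I\subseteq[m]$, $u\in\mathbb R^m$ and $x\in\mathbb R_+^n$, define

$$
R_I(u,x):=\mathbb E\prod_{i\in I}P_{k_i}\big(e^{U_i+u_i}\,w_i\circ x\big). \tag{2}
$$

We abbreviate $R_i(x):=R_{\{i\}}(0,x)$ and $R(x):=R_{[m]}(0,x)$. At binary $x$, these are exactly the probabilities in CC-SMCP and J-SMCP. The extra variable $u_i$ can represent an investment that improves every route to item $i$.

**Theorem 2.** *Under (LC), every $R_I$ is log-concave on $\mathbb R^m\times\mathbb R^n_+$. Conversely, if for a given law of $U$ the function $R_{[m]}$ is log-concave in $(u,x)$ for all $n$, $(w_{ij})$ and $(k_i)$, then (LC) holds.*

**Corollary 1.** *Under (LC), CC-SMCP and J-SMCP are respectively equivalent to*

$$
\min\{c^Tx:\ \ln R_i(x)\ge\ln(1-\epsilon_i)\ \ \forall i,\ \ x\in B\},
$$

$$
\min\{c^Tx:\ \ln R(x)\ge\ln(1-\epsilon),\ \ x\in\{0,1\}^n\},
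$$

*and the functions $\ln R_i$ and $\ln R$ are concave on $\mathbb R_+^n$.*

For $U=0$ and $k_i=1$, the $i$th constraint is $\sum_jw_{ij}x_j\ge\ln(1/\epsilon_i)$, which is the classical log-transformation. Some assumption on $U$ is needed even for convexity in $x$ alone.

**Proposition 1.** *For every $\epsilon\in(0,1)$, there is an instance with one item, $n=k_1=3$ and a two-valued effect for which $\{x\in[0,1]^3:R(x)\ge1-\epsilon\}$ is not convex.*

### 2.2 Outer approximations

Let $N=N(e^{U_i}w_i\circ x)$. Wherever $R_i(x)>0$,

$$
\partial_jR_i(x)=\mathbb E\Big[e^{U_i}w_{ij}\,\mathbb P\big[j\notin N,\ |N|=k_i-1\mid U_i\big]\Big]. \tag{3}
$$

Differentiation under the expectation is valid because, near such an $x$, the conditional probability decays exponentially in $e^{U_i}$. That probability is computed in $O(nk_i)$ operations by convolving the Bernoulli distributions one at a time.

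The outer-approximation method of Duran and Grossmann (1986) therefore applies. Start from the valid inequalities $\sum_{j:w_{ij}>0}x_j\ge k_i$, which ensure $R_i>0$ at binary points. Whenever the current binary solution $\bar x$ violates constraint $i$, add the cut

$$
\nabla R_i(\bar x)^T(x-\bar x)\ \ge\ R_i(\bar x)\ln\frac{1-\epsilon_i}{R_i(\bar x)}.
$$

By Theorem 2, this cut removes $\bar x$ and no feasible point. The method thus finds an optimum, or proves infeasibility, after finitely many iterations.

## 3. Two Special Cases of the Dependence Model

### 3.1 One shared effect

Let $U_1=\dots=U_m=\ln Z$. Then $\Psi(t)=\mathbb P[\ln Z\ge\max_it_i]$, so (LC) holds whenever $\ln Z$ has a log-concave density. This covers all gamma, lognormal, inverse Gaussian and Weibull distributions for $Z$.

Suppose $Z$ is gamma with shape $a$ and mean one. The choice

$$
w_{ij}=a\big((1-p_{ij})^{-1/a}-1\big)
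$$

produces any prescribed marginals $p_{ij}<1$, with failures coupled by the Clayton copula with parameter $1/a$ (Marshall and Olkin, 1988). Corollary 1 therefore holds for every positive Clayton parameter.

### 3.2 Gaussian effects

Every Gaussian vector satisfies (LC). The effects may thus form a spatial field with any covariance matrix, and the joint constraint remains convex at every risk level.

## 4. A Sampling-Based Approach for the Joint Constraint

### 4.1 Sampling and repair

We identify a set $S\subseteq[n]$ with its indicator vector and use two oracles:

- **Feasibility:** decide whether $R(S)\ge1-\epsilon$.
- **Gradient:** given $x\in[0,1]^n$ and $\theta>0$, return every $\partial_jR(x)$ within a factor $1\pm\theta$.

For independent coverage with rational $p_{ij}$, both take polynomial time. Convolution computes $R(S)$ exactly. By (3) and the product rule, it also computes the gradient from $w_{ij}$, $e^{-w_{ij}x_j}$ and $1-e^{-w_{ij}x_j}$ without subtraction, which controls the relative error.

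**Theorem 3.** *Fix $p,\eta\in(0,1)$. Consider feasible instances of J-SMCP that satisfy (LC), $\epsilon\le1/2$, and $p_{ij}(U)\le p$ almost surely for all $i,j$. There is a randomized algorithm that always returns a feasible solution and, with probability at least $1/2$, pays at most*

$$
(\alpha(p)+\eta)\,\mathrm{OPT}.
$$

*It uses polynomially many operations and oracle calls, with $1/\theta=O(n)$. For independent coverage, it runs in polynomial time.*

The ratio does not depend on $m$, $n$, $k_i$, $\epsilon$ or the law of $U$. For example, $\alpha(1/2)<1.39$ and $\alpha(0.9)<2.56$.

The proof uses three lemmas, all under the hypotheses of Theorem 3. We write $r:=1-\epsilon$ and let $\alpha$ be any number at least $\alpha(p)$, so that $\alpha\ge1$. Some variables may have been fixed at 0 or 1 beforehand. In that case, $R$, $c$ and $n$ refer to the remaining variables.

**Lemma 1.** *Let $x\in[0,1]^n$, and let $Y$ contain each $j$ independently with probability $\min\{1,\alpha x_j\}$. Then:*

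*(a) $\mathbb E R(Y)\ge R(x)$.*

*(b) $\partial_jR(S)\le\alpha\,[R(S\cup\{j\})-R(S)]$ for every $S$ and $j\notin S$.*

*(c) $R(T)-R(S)\le R(S)^{-1}\sum_{j\in T\setminus S}\partial_jR(S)$ for all $S,T$ with $R(S)>0$.*

Part (c) is a form of weak submodularity. Elenberg et al. (2018) likewise derive such a property from concavity.

**Lemma 2.** *Suppose that all costs lie in $(0,\gamma]$ and that some $x^*\in[0,1]^n$ has $R(x^*)\ge r$ and $c^Tx^*\le b$. Given $b$, one can use $O(n^3)$ gradient calls to list $O(n^3)$ points of $[0,1]^n$, each of cost at most $b+\gamma$, such that at least one has $R(x)\ge r$.*

The sample $Y$ meets the constraint only on average. We repair it, in the spirit of rounding with alteration (see Chekuri and Quanrud, 2019).

> **Algorithm 1 (Sample and repair).**
> 1. Draw $Y$ as in Lemma 1 and set $S:=Y$.
> 2. While $R(S)<r$, add an index $j\notin S$ whose ratio $\partial_jR(S)/c_j$ is at least half of the largest such ratio.
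> 3. Return $S$.

If $Y$ is often feasible, no repair is needed. If $Y$ is rarely feasible, then by Lemma 1(a) the feasible outcomes overshoot $r$ by far more than the mean deficit. Concavity then forces a large derivative per unit cost, so the repair is cheap.

**Lemma 3.** *Let $0<\delta\le1/8$, $R(x)\ge r$ and $c^Tx\le C$. Suppose that all costs lie in $(0,\gamma]$, where $\gamma\le\delta^3C/2$. With probability at least $\delta/2$, Algorithm 1 returns a set of cost at most $\alpha c^Tx+130\,\delta\alpha^2C$.*

### 4.2 A matching lower bound

**Theorem 4.** *Fix $\eta\in(0,1)$ and rationals $p\in(0,1)$ and $0<\epsilon\le\epsilon'<1$. Consider J-SMCP at risk $\epsilon$ with independent coverage, $k_i=1$, $p_{ij}\in\{0,p\}$ and $c_j\in\{0,1\}$. It is NP-hard to find a selection with cost at most $(\alpha(p)-\eta)\mathrm{OPT}$ and failure probability at most $\epsilon'$.*

The proof uses the gap theorem of Feige (1998). Barman et al. (2021) obtained related tight constants for maximizing concave coverage under a fixed budget.

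**Remark 2 (Scope).** A constant ratio cannot be expected for individual constraints, or for $\epsilon$ arbitrarily close to one. Take independent coverage with $p_{ij}\in\{0,1/2\}$ and $k_i=1$. Then CC-SMCP with $\epsilon_i=1/2$ and J-SMCP with $1-\epsilon=2^{-m}$ are both exactly set cover, which is NP-hard to approximate within any constant (see Dinur and Steurer, 2014).

**Remark 3 (Unbounded shared effects).** In the setting of Section 3.1, choose $u_0$ with $\zeta:=\mathbb P[U_1>u_0]\le1-2\epsilon$. The truncated effect $\min\{U_1,u_0\}$ still satisfies (LC). The conditional failure probability $f$ of any selection is nonincreasing in the effect, so $(1-\zeta)f(u_0)\le\mathbb E[f(U_1);U_1\le u_0]$. Hence

$$
\mathbb Ef(U_1)\le\mathbb Ef(\min\{U_1,u_0\})\le\frac{\mathbb Ef(U_1)}{1-\zeta}.
$$

Apply Theorem 3 to the truncated model at risk $\epsilon/(1-\zeta)$. This gives true risk at most $\epsilon/(1-\zeta)$ and cost at most $(\alpha(p)+\eta)\mathrm{OPT}$, where $p$ is the largest coverage probability at $u_0$.

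## 5. Conclusion

Under model (1) and Assumption (LC), multicover chance constraints are convex after the log-transformation. For one joint constraint with risk at most $1/2$ and conditional coverage probabilities at most $p$, this convexity yields an exactly feasible oracle algorithm whose constant $\alpha(p)$ is NP-hard to improve.

The exponent in the running time of Theorem 3 is large, and we have not tested the methods numerically. We leave open the approximation threshold for unbounded effects with no risk violation, as well as models in which the effects also vary across sets.

## Appendix A. Preliminaries

### A.1 Marginals of log-concave functions

**Lemma A.1 (Prékopa, 1973).** *If $f\ge0$ is log-concave on $\mathbb R^a\times\mathbb R^b$ and integrable in its second argument, then $\xi\mapsto\int f(\xi,g)\,dg$ is log-concave.*

### A.2 The coverage gap

**Lemma A.2 (Feige, 1998; in the form of Feige et al., 2004).** *Fix $c_0\ge1$ and $\delta>0$. Given a set system on $m$ elements and an integer $t$, it is NP-hard to distinguish the following cases.*

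- *Yes: some $t$ sets cover every element.*
- *No: for every $\ell\le c_0t$, any $\ell$ sets leave at least $\big((1-1/t)^\ell-\delta\big)m$ elements uncovered.*

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We show that the Hessian is negative semidefinite at $z=0$ and stays so as $z$ grows. This strategy is modeled on the maximum principles of Hamilton (1982) and Borell (2003). Induction over contractions and the use of parallel classes appear in Anari et al. (2018) and Brändén and Huh (2020).

Fix $s>0$, and let $\Pi$ be an independent Poisson variable with mean $e^us$. Within this proof, put

$$
F(u,z):=\mathbb P[\operatorname{rk}N(e^uz)+\Pi<k],\qquad \Lambda:=\ln(-\ln F).
$$

The function $F$ is analytic and satisfies $0<F<1$ on $\mathbb R\times\mathbb R_+^n$, so $\Lambda$ is smooth up to the boundary. As $s\downarrow0$, it converges pointwise to the function in the theorem. It therefore suffices to prove that $H:=\nabla^2\Lambda\preceq0$, where the Hessian is taken in $(u,z)$.

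We use induction on $k$, for all matroids at once. Loops do not affect $F$ and may be deleted. For $k=1$, the function $\Lambda=u+\ln(s+\sum_jz_j)$ is concave. Now let $k\ge2$, and write $\partial_j=\partial/\partial z_j$.

**Step 1: the Poisson model.** Let

$$
Q_k(\lambda):=e^{-\lambda}\sum_{\ell<k}\frac{\lambda^\ell}{\ell!},\qquad Q_0:=0,
$$

so that $Q_k'=Q_{k-1}-Q_k$. Then

$$
-\ln Q_k(e^v)=\int_{-\infty}^v\frac{e^{k\tau}/(k-1)!}{\sum_{\ell<k}e^{\ell\tau}/\ell!}\,d\tau.
$$

The denominator is log-convex, so the integrand is log-concave. By Lemma A.1, $\psi(v):=\ln(-\ln Q_k(e^v))$ is concave. It is also increasing. For $F^\circ(u,z):=Q_k\big(e^u(s+\sum_jz_j)\big)$, it follows that

$$
\ln(-\ln F^\circ)=\psi\Big(u+\ln\big(s+\textstyle\sum_jz_j\big)\Big)
$$

is concave.

**Step 2: the Hessian at $z=0$.** Evaluate every $Q_\ell$ at $e^us$. At $z=0$, for all $j,l$ including $j=l$,

$$
F=Q_k,\qquad \partial_jF=e^u(Q_{k-1}-Q_k),\qquad
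\partial_j\partial_lF=e^{2u}\big(Q_{k-\operatorname{rk}\{j,l\}}-2Q_{k-1}+Q_k\big).
$$

The same formulas hold for $F^\circ$, with $\operatorname{rk}\{j,l\}$ replaced by 2. They hold for every $u$. Hence $F$ and $F^\circ$ agree at $z=0$ in value, in gradient, and in all second derivatives involving $u$. On the $z$ block,

$$
\nabla_z^2F-\nabla_z^2F^\circ=e^{2u}(Q_{k-1}-Q_{k-2})\,\big(\mathbf 1[\operatorname{rk}\{j,l\}=1]\big)_{j,l}.
$$

In a loopless matroid, $\operatorname{rk}\{j,l\}=1$ is an equivalence relation. The last matrix thus consists of all-ones diagonal blocks and is positive semidefinite. Since $Q_{k-1}\ge Q_{k-2}$ and $f\mapsto\ln(-\ln f)$ is decreasing, Step 1 gives $H(u,0)\preceq0$.

**Step 3: contraction.** Define

$$
F_j:=\mathbb P[\operatorname{rk}(N(e^uz)\cup\{j\})+\Pi<k],\qquad \Lambda_j:=\ln(-\ln F_j).
$$

These are the functions of the matroid contracted by $j$, with requirement $k-1$. By induction, $H_j:=\nabla^2\Lambda_j\preceq0$.

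Conditioning on whether $j\in N(e^uz)$ gives $\partial_jF=-e^u(F-F_j)$. Consequently,

$$
\rho_j:=\partial_j\Lambda=e^{u-\Lambda}(1-F_j/F)\in[0,e^{u-\Lambda}).
$$

Solving for $F_j$ yields

$$
\Lambda_j=\Phi(\Lambda,u,\rho_j), \tag{4}
$$

where

$$
\Phi(\lambda,u,\rho):=\ln\big(e^\lambda-\ln(1-\rho e^{\lambda-u})\big)
=\ln\Big(e^\lambda+\sum_{\ell\ge1}\frac{\rho^\ell}{\ell}e^{\ell(\lambda-u)}\Big).
$$

For fixed $\rho\ge0$, this is the logarithm of a nonnegative combination of exponentials of linear functions. Its Hessian $\Phi''$ in $(\lambda,u)$ is therefore positive semidefinite. Also, $\Phi_\rho>0$.

**Step 4: propagation.** Let $e_j$ be the unit vector of the coordinate $z_j$. Let $J$ be the Jacobian of $(u,z)\mapsto(\Lambda,u)$, and put $b_j:=J^T(\Phi_{\lambda\rho},\Phi_{u\rho})^T$. All derivatives of $\Phi$ are evaluated at $(\Lambda,u,\rho_j)$.

We have $\nabla\rho_j=He_j$ and $\nabla^2\rho_j=\partial_jH$. Differentiating (4) twice gives

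$$
H_j=\Phi_\lambda H+\Phi_\rho\,\partial_jH+J^T\Phi''J+b_je_j^TH+He_jb_j^T+\Phi_{\rho\rho}He_je_j^TH.
$$

Equivalently, $\partial_jH=K_j^TH+HK_j+M_j$, where

$$
K_j:=-\frac{\frac12\Phi_\lambda \mathrm{Id}+e_jb_j^T+\frac12\Phi_{\rho\rho}e_je_j^TH}{\Phi_\rho},\qquad
M_j:=\frac{H_j-J^T\Phi''J}{\Phi_\rho}\preceq0.
$$

Fix $(u,z)$ and follow the segment $t\mapsto(u,tz)$ for $0\le t\le1$. Along it,

$$
\dot H=K^TH+HK+M,\qquad K:=\sum_jz_jK_j,\qquad M:=\sum_jz_jM_j\preceq0,
$$

and $K$ is continuous in $t$. Let $V$ solve the linear equation $\dot V=-KV$ with $V(0)=\mathrm{Id}$. Then $V(t)$ is invertible, and

$$
\frac{d}{dt}(V^THV)=V^TMV\preceq0.
$$

By Step 2, $V(1)^TH(u,z)V(1)\preceq0$. Hence $H(u,z)\preceq0$. ∎

### B.2 Proof of Theorem 2

If some $i\in I$ has fewer than $k_i$ positive hazards, then $R_I\equiv0$. Assume otherwise. Since $R_I$ is continuous by bounded convergence, it suffices to consider $x$ with positive coordinates.

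Let $\Lambda^i$ be the function of Theorem 1 for requirement $k_i$. The map $v\mapsto\Lambda^i(v,w_i\circ x)$ is continuous and increases from $-\infty$ to $+\infty$. Thus

$$
\tau_i(g,x):=\min\{v:\ \Lambda^i(v,w_i\circ x)\ge g\}
$$

is finite. Its epigraph is $\{(g,x,v):\Lambda^i(v,w_i\circ x)\ge g\}$, which is convex by Theorem 1. So $\tau_i$ is jointly convex.

Let $G_i$, $i\in I$, be independent of each other and of $U$, with $\mathbb P[G_i\le g]=1-\exp(-e^g)$. Then

$$
P_{k_i}(e^vw_i\circ x)=\mathbb P[G_i\le\Lambda^i(v,w_i\circ x)]=\mathbb P[v\ge\tau_i(G_i,x)].
$$

Let $\Psi_I$ be the survival function of $(U_i)_{i\in I}$. It is log-concave, being the limit of $\Psi$ as the other coordinates tend to $-\infty$. Integrating over $U$ first in (2), we obtain

$$
R_I(u,x)=\int_{\mathbb R^I}\Psi_I\Big(\big(\tau_i(g_i,x)-u_i\big)_{i\in I}\Big)\prod_{i\in I}\exp(g_i-e^{g_i})\,dg.
$$

The function $\ln\Psi_I$ is concave and nonincreasing in each coordinate, and its arguments are convex. The integrand is therefore log-concave in $(u,x,g)$, and Lemma A.1 applies.

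For the converse, take $k_i=k$, $n=k^2$, $w_{ij}=1/k$ and $x=\mathbf 1$, and put $u=-t$. Given $U$, the number of sets covering item $i$, divided by $k$, converges in probability to $e^{U_i-t_i}$ as $k\to\infty$. Hence $R_{[m]}(-t,\mathbf 1)\to\Psi(t)$ whenever $\mathbb P[U_i=t_i]=0$ for all $i$.

The log-concavity inequality for $\Psi$ thus holds for any two points and a convex combination of them, provided all three avoid these atoms. Given an arbitrary such triple, shift it by $-\delta\mathbf 1$. The shifted triple avoids the atoms for all but countably many $\delta$. Since $\Psi(t-\delta\mathbf 1)\to\Psi(t)$ as $\delta\downarrow0$, (LC) follows. ∎

### B.3 Proof of Proposition 1

Take all hazards equal to one. Let $e^U=1$ with probability $\pi:=\epsilon/2$, and $e^U=L$ otherwise. At $x=(a/L,b,b)$,

$$
R(x)=(1-\pi)(1-e^{-a})(1-e^{-Lb})^2+\pi(1-e^{-a/L})(1-e^{-b})^2.
$$

Choose $a_0>0$ with $(1-\pi)(1-e^{-a_0})=1-\epsilon$, and put $a=a_0+s/L$. For fixed $s\in\mathbb R$ and $b>0$, as $L\to\infty$,

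$$
R(x)=1-\epsilon+\frac1L\Big[(1-\pi)e^{-a_0}s+\pi a_0(1-e^{-b})^2\Big]+O(L^{-2}).
$$

The bracket is affine in $s$ and strictly convex in $b\in(0,\ln2)$. We can therefore choose two pairs $(s,b)$ at which it is positive, while it is negative at their midpoint. The point $x$ is affine in $(s,b)$ and lies in $[0,1]^3$ for large $L$. This gives two feasible points with an infeasible midpoint. ∎

### B.4 Proof of Lemma 1

Fix $j$ and put $y=\min\{1,\alpha x_j\}$. Let $x^0$ and $x^1$ be obtained from $x$ by setting its $j$th coordinate to 0 and to 1.

Given $U$, the product in (2) has the form

$$
\prod_i\big(A_i+(1-e^{-h_ix_j})D_i\big),
$$

where $h_i=e^{U_i}w_{ij}\le-\ln(1-p)$, and $A_i,D_i\ge0$ do not depend on $x_j$. Since $h/(1-e^{-h})$ is increasing, $h_i\le\alpha(1-e^{-h_i})$. Therefore

$$
1-e^{-h_ix_j}\le\min\{1-e^{-h_i},\,h_ix_j\}\le y(1-e^{-h_i}).
$$

The polynomial $t\mapsto\prod_i\big(A_i+t(1-e^{-h_i})D_i\big)$ has nonnegative coefficients, so it is convex on $[0,1]$. Bounding it by its chord and averaging over $U$ gives

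$$
R(x)\le(1-y)R(x^0)+yR(x^1). \tag{5}
$$

Applying (5) to each coordinate in turn proves (a). Taking $x^0=S$ and letting $x_j\downarrow0$ proves (b).

For (c), use monotonicity, the bound $R\le1$, and Theorem 2:

$$
R(T)-R(S)\le R(S\cup T)-R(S)\le\ln\frac{R(S\cup T)}{R(S)}\le\sum_{j\in T\setminus S}\frac{\partial_jR(S)}{R(S)}.\qquad∎
$$

### B.5 Proof of Lemma 2

We use normalized gradient steps, as in Nesterov (1984). Let

$$
\mathcal K:=\{v\in[1/n,2]^n:\ c^Tv\le b+\gamma\},\qquad v^*:=x^*+\mathbf 1/n\in\mathcal K,
$$

and start at $v=\mathbf 1/n$.

At an iterate $v$, list the point $x=\min\{v,\mathbf 1\}$, where the minimum is coordinatewise. Set $g_j=\partial_jR(x)$ if $v_j<1$, and $g_j=0$ otherwise. Obtain an estimate $\hat g$ of $g$ with relative error $1/(4n)$ in each coordinate. Stop if $\hat g=0$. Otherwise put $d=\hat g/\|\hat g\|_1$, and let the next iterate $v^+$ be the Euclidean projection of $v+d/(3n)$ onto $\mathcal K$.

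Suppose that $R(x)<r$. Since $x$ is positive and $R(x^*)>0$, we have $R(x)>0$. Concavity of $\ln R$ then gives $\nabla R(x)^T(x^*-x)>0$. The terms with $v_j\ge1$ are nonpositive, so $g^T(x^*-v)>0$. As $g\ge0$, it follows that $g\ne0$ and $g^T(v^*-v)\ge\|g\|_1/n$.

Using $\|v^*-v\|_\infty\le2$, we get

$$
\hat g^T(v^*-v)\ge\frac{\|g\|_1}{2n}\ge\frac{\|\hat g\|_1}{3n}.
$$

Since $\|d\|_2\le1$ and projection does not increase distances,

$$
\|v^+-v^*\|_2^2\le\|v-v^*\|_2^2-\frac1{9n^2}.
$$

The initial squared distance is at most $4n$. Hence one of the first $36n^3+1$ listed points has $R(x)\ge r$. Every listed point costs at most $c^Tv\le b+\gamma$. ∎

### B.6 Proof of Lemma 3

The algorithm terminates because $R(\mathbf 1)\ge R(x)\ge r$. Write $c(S)=\sum_{j\in S}c_j$. We have $\mathbb Ec(Y)\le\alpha c^Tx\le\alpha C$ and $\operatorname{Var}c(Y)\le\gamma\alpha C$. By Chebyshev's inequality, the event

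$$
\mathcal C:=\{c(Y)\le\alpha c^Tx+\delta\alpha C\}
$$

fails with probability at most $\gamma/(\delta^2\alpha C)\le\delta/2$. Let $\mathcal F:=\{R(Y)\ge r\}$.

**Case 1: $\mathbb P[\mathcal F]\ge\delta$.** With probability at least $\delta/2$, both $\mathcal F$ and $\mathcal C$ hold. The algorithm then returns $Y$, which satisfies the claimed bound.

**Case 2: $\mathbb P[\mathcal F]<\delta$.** In this case,

$$
\mathbb E[c(Y);\mathcal F]\le\delta\,\mathbb Ec(Y)+\sqrt{\operatorname{Var}c(Y)}\le2\delta\alpha C. \tag{6}
$$

Let $D:=\mathbb E(r-R(Y))_+$, which is positive. Lemma 1(a) gives $\mathbb E(R(Y)-r)_+\ge D$.

Consider any set $S$ with $1/4\le R(S)<r$, and put $\kappa(S):=\max_{j\notin S}\partial_jR(S)/c_j$. By Lemma 1(c), every feasible $T$ satisfies

$$
R(T)-r\le R(T)-R(S)\le4\kappa(S)c(T).
$$

Keep $S$ fixed and integrate this inequality over the feasible outcomes $T$ of $Y$. By (6), we obtain $D\le8\delta\alpha C\,\kappa(S)$. By Lemma 1(b), the index $j$ that the algorithm adds at $S$ therefore satisfies

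$$
R(S\cup\{j\})-R(S)\ \ge\ \frac{c_j\kappa(S)}{2\alpha}\ \ge\ \frac{c_jD}{16\delta\alpha^2C}. \tag{7}
$$

Since $\mathbb ER(Y)\ge1/2$ and $R\le1$, we have $\mathbb P[R(Y)\ge1/4]\ge1/3$. Markov's inequality gives $\mathbb P[r-R(Y)>8D]\le1/8$. Thus, with probability at least $\frac13-\frac18-\frac\delta2\ge\frac\delta2$, the event $\mathcal C$ holds, $R(Y)\ge1/4$, and $r-R(Y)\le8D$.

On this event, (7) applies at every repair step. All steps but the last together increase $R$ by at most $8D$, so they cost at most $128\delta\alpha^2C$. The last step costs at most $\gamma$. The total cost is at most

$$
\alpha c^Tx+\delta\alpha C+128\delta\alpha^2C+\gamma\le\alpha c^Tx+130\delta\alpha^2C.\qquad∎
$$

### B.7 Proof of Theorem 3

Choose rationals $\alpha\in[\alpha(p),\alpha(p)+\eta/2]$ and $0<\delta\le\eta/(300\alpha^2)$, and put $t=\lceil2/\delta^3\rceil$. Include all sets of cost zero. We use standard partial enumeration on the others.

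First, test all selections with at most $t$ sets of positive cost. Then perform the following steps for every family $A$ of exactly $t$ such sets.

1. Put $\gamma=\min_{j\in A}c_j$. Fix the sets of $A$ at 1, and fix all other sets of cost greater than $\gamma$ at 0. Discard $A$ if no variable remains, or if selecting all remaining sets is infeasible.
2. For each $C=c(A)(1+\delta)^\ell\le(1+\delta)n\,c(A)$ with $\ell=0,1,\dots$, run the procedure of Lemma 2 with $b=C-c(A)$.
3. From every listed point, run Algorithm 1 independently $\lceil2/\delta\rceil$ times.

Return the cheapest feasible selection found. For fixed $p$ and $\eta$, the number of operations and oracle calls is polynomial.

Fix an optimal solution. If it has at most $t$ sets of positive cost, enumeration finds the optimum. Otherwise, consider the run in which $A$ consists of its $t$ most expensive sets and $\mathrm{OPT}\le C\le(1+\delta)\mathrm{OPT}$. In this run, $\gamma\le\mathrm{OPT}/t\le\delta^3C/2$.

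By Lemma 2, some listed point has $R(x)\ge r$ and

$$
c^Tx\le C-c(A)+\gamma\le C.
$$

By Lemma 3, with probability at least $1-1/e$, one of the repetitions from that point has total cost at most

$$
\begin{aligned}
c(A)+\alpha\big(C-c(A)+\gamma\big)+130\delta\alpha^2C
&\le(\alpha+131\delta\alpha^2)(1+\delta)\,\mathrm{OPT}\\
&\le(\alpha+150\delta\alpha^2)\,\mathrm{OPT}\\
&\le(\alpha(p)+\eta)\,\mathrm{OPT}.\qquad∎
\end{aligned}
$$

### B.8 Proof of Theorem 4

Put $q=1-p$ and $\beta=\alpha(p)-\eta>0$, so that $e^{-p\beta}=qe^{p\eta}$. Choose a constant integer $D\ge1$ such that

$$
\exp\big(-q\epsilon e^{p\eta D}/2\big)<1-\epsilon'.
$$

Take an instance of Lemma A.2 with $c_0=\alpha(p)D$ and $\delta=e^{-p\beta D}/4$. Instances with bounded $t$ can be decided by enumeration, so we may assume that

$$
(1-p/t)^{\beta Dt}\ge\tfrac34e^{-p\beta D}.
$$

By replicating all elements equally, we may also assume that $mq^D>\epsilon$.

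The items are the $m$ elements. Create $D$ copies of each set, each of cost one. Add $L$ sets of cost zero that contain all items, where $L=O(\log m)$ is the integer satisfying

$$
q\epsilon<mq^{L+D}\le\epsilon.
$$

Every set covers each of its items independently with probability $p$.

In the Yes case, select the free sets and all $D$ copies of the $t$ covering sets. The cost is $Dt$, and the failure probability is at most $mq^{L+D}\le\epsilon$. Thus $\mathrm{OPT}\le Dt$.

In the No case, consider a selection of $\ell\le\beta Dt$ paid sets together with all free sets. Let $d_i$ count the paid sets of this selection that contain item $i$. If each of these $\ell$ sets is retained independently with probability $p$, then $\sum_iq^{d_i}$ is the expected number of elements left uncovered. The number $K$ of retained sets is binomial and never exceeds $c_0t$. Lemma A.2 therefore gives

$$
\sum_iq^{d_i}\ge m\big(\mathbb E(1-1/t)^K-\delta\big)
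=m\big((1-p/t)^\ell-\delta\big)
\ge\frac m2\,q^De^{p\eta D}.
$$

The probability of covering all items is then

$$
\prod_i(1-q^{L+d_i})\le\exp\Big(-q^L\sum_iq^{d_i}\Big)\le\exp\big(-q\epsilon e^{p\eta D}/2\big)<1-\epsilon'.
$$

An algorithm with the stated guarantee thus returns a selection of cost at most $\beta Dt$ and failure probability at most $\epsilon'$ in the Yes case, while no such selection exists in the No case. Both conditions can be checked in polynomial time, so the algorithm would distinguish the two cases. ∎
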